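\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem*{question}{Guiding Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CMI}{\mathrm{CMI}}

\title{Credit Attribution and Information Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm gives counterfactual credit if each training example that it does not cite could have been deleted with almost no effect on its output. Livni, Moran, Nissim and Pabbaraju introduced this notion, showed that a class of VC dimension $d$ can be learned while crediting $O(d\log n)$ of $n$ examples, and asked whether the dependence on $n$ can be removed.

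We characterize the number of credits needed for \emph{every} statistical task on countable spaces, whether predictive or generative. With positive slack $(\eps,\delta)$, the optimal expected number of credits equals the least \emph{information dimension} of an algorithm for the task. This is the rate at which the algorithm's conditional mutual information grows with the size of the supersample.

For binary classes it follows that $d$ credits suffice. For multiclass and partial classes of dimension $d$ the answer to the question is negative: error $\alpha$ costs $\Theta(d\log(1/\alpha))$ credits in the worst case, however large the sample is. Finally, for every task, choosing the credited examples privately saves at most a factor $O(e^\eps)$ over fixing them in advance.
\end{abstract}

\section{Introduction}

A model trained on other people's work should say whose work it relied on. Listing the entire training set is a truthful answer, but a useless one if each listed owner must be asked for permission or paid. The natural cost of attribution is therefore the length of the list.

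Livni, Moran, Nissim and Pabbaraju~\cite{LMNP} made this cost precise. Their \emph{counterfactual credit attributors} may depend arbitrarily on the examples they credit, and must be nearly insensitive to the deletion of any other example. With no credits this is differential privacy, and with no slack it generalizes stable sample compression. They used boosting to learn binary VC classes with logarithmically many credits, and asked whether boundedly many are enough, possibly with positive slack.

The motivation for their definition reaches well beyond binary classification, so one would like to know the cost of attribution for an arbitrary task. The case of zero credits has a well-developed theory: privacy is equivalent to several forms of stability and of bounded information~\cite{ALMM,BLM,BGH,KKMV,MSS}. We extend this theory to any number of credits. Its guiding principle is the following.
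\begin{quote}
Hide each training example among $N$ look-alikes. Pointing out one of them takes $\log N$ units of information. An algorithm that reveals $k\log N$ units for large $N$ owes exactly $k$ credits.
\end{quote}
It is not evident that this should be so. Information can be spread over many examples and hidden in their interactions, whereas credit must go to particular examples, with a guarantee for every other example on every input.

\section{Definitions and Examples}

The data domain $\cZ$ and the output space $\cC$ are countable, and $\log$ is the natural logarithm. Each datapoint carries its owner's identifier, so that equal values can be credited separately. A random sample of size $n$ has identifiers $1,\dots,n$, and $S_{-i}$ is $S$ with its $i$-th datapoint $z_i$ deleted. For distributions $P,Q$ we write $P\approx_{\eps,\delta}Q$ if $P(F)\le e^\eps Q(F)+\delta$ and $Q(F)\le e^\eps P(F)+\delta$ for all events $F$.

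\begin{framed}
\begin{definition}[Counterfactual Credit Attribution~\cite{LMNP}]
Let $M$ map each finite sequence $S$ to a random pair $(h,R)$, where $h\in\cC$ and $R$ is a subsequence of $S$. We call $M$ an $(\eps,\delta)$-CCA if, for all $S$ and $i$ with $\Pr[z_i\in R]<1$,
\[
\bigl(M(S)\mid z_i\notin R\bigr)\approx_{\eps,\delta}M(S_{-i}).
\]
\end{definition}
\end{framed}

Our lower bounds use only one consequence of this definition. For every $[0,1]$-valued function $\phi$ of the output,
\begin{equation}\label{eq:cca}
\E_{M(S)}\bigl[\phi\cdot 1[z_i\notin R]\bigr]\le e^\eps\,\E_{M(S_{-i})}[\phi]+\delta .
\end{equation}
This follows by integrating over the level sets of $\phi$, and is trivial if $z_i$ is always credited.

A \emph{statistical task} consists of a family $\cD$ of distributions over $\cZ$, a set of acceptable outputs for each $D\in\cD$, and a number $\beta\in(0,1)$. An algorithm with $m$ inputs \emph{solves} the task if the supremum over $D\in\cD$ of the probability that its output on $D^m$ is unacceptable is less than $\beta$. Classification, regression and density estimation all have this form. We do not assume that acceptability can be tested from data.

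\begin{framed}
\begin{definition}[Information Dimension]
Let $A$ be a randomized algorithm with $m$ inputs. Let $W$ be an $m\times N$ array of independent draws from $D$, let $U$ be uniform in $[N]^m$, and let $W_U=(W_{1,U_1},\dots,W_{m,U_m})$. Define
\[
\CMI_N(A,D)=I\bigl(A(W_U);U\mid W\bigr),\qquad
\dim(A)=\lim_{N\to\infty}\ \sup_{D\in\cD}\frac{\CMI_N(A,D)}{\log N}.
\]
\end{definition}
\end{framed}

The quantity $\CMI_2$ is the conditional mutual information of Steinke and Zakynthinou~\cite{SZ}, and general $N$ was studied by Haghifam et al.~\cite{HNKRD}. We name the growth rate by analogy with R\'enyi's information dimension. Lemma~\ref{lem:anchors} shows that the limit exists.

\begin{example}[Sample Compression]
A deterministic algorithm has \emph{growth exponent at most $s$} if, for some $C$ and all $N$, it has at most $CN^s$ distinct outputs $A(W_u)$ on any $m\times N$ array $W$. Such an algorithm has $\dim(A)\le s$. A sample compression scheme that keeps $s$ examples is one instance.
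\end{example}

\begin{example}[Empirical Risk Minimization]\label{ex:erm}
Well-order a binary class of VC dimension $d$, and let $A$ return the first empirical risk minimizer. As in~\cite{SZ}, each output is the first concept with its labeling of the whole array. By the Sauer--Shelah lemma there are at most $(mN+1)^d$ outputs, so the growth exponent is at most $d$. Note that the output need not be a function of any $d$ examples.
\end{example}

We also study the second notion of~\cite{LMNP}. A mechanism with a public and a private input is $(\eps,\delta)$-\emph{semi-DP} if, for each public input, it is $(\eps,\delta)$-differentially private under replacement of one private example.

\begin{definition}[Sample DP-Compression~\cite{LMNP}]
An $(\eps,\delta)$ sample DP $(n\to k)$-compression scheme consists of an $(\eps,\delta)$-DP map $\kappa:\cZ^n\to[n]^k$ and an $(\eps,\delta)$-semi-DP mechanism $\rho$. On input $S$ it draws $J\sim\kappa(S)$ and outputs $\rho(S_J,S_{\neg J})$, with $S_J$ as the public input.
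\end{definition}

\section{Main Theorems}

\begin{question}
How many examples must be credited in order to solve a given task? When can this number stay bounded as the accuracy improves? What is lost if the choice of credited examples must itself be private?
\end{question}

Our first theorem answers the first question exactly.

\begin{framed}
\begin{theorem}[Number of Credits $=$ Information Dimension]\label{thm:main}
Fix a statistical task and $\eps>0$. Let $\Delta$ be the infimum of $\dim(A)$ over all algorithms $A$ that solve the task.
\begin{enumerate}
\item For every $k>\Delta$ and $\delta\in(0,1/2)$, some $(\eps,\delta)$-CCA solves the task from $n=O(\log(1/\delta))$ examples with $\sup_{D\in\cD}\E|R|\le k$. The hidden constant depends on the task, $\eps$ and $k$.
\item Every $(\eps,\delta)$-CCA that solves the task from $n$ examples has $\sup_{D\in\cD}\E|R|\ge\Delta-2n^2\delta$.
\end{enumerate}
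\end{theorem}
\end{framed}

In the first part $n^2\delta\to0$ as $\delta\to0$, so the two bounds meet, and their common value does not depend on $\eps$. The first part is a general transformation. It turns any algorithm into a credit attributor with nearly the same output distribution under every $D$. The same proof gives a bound that holds on every run.

\begin{corollary}\label{cor:growth}
If a task is solved by an algorithm of growth exponent at most $s$, then for all $\eps,\delta>0$ it is solved by an $(\eps,\delta)$-CCA that never credits more than $\lfloor s\rfloor$ examples. Its sample size is $O(\log(1/\delta))$ as $\delta\to0$.
\end{corollary}

By Example~\ref{ex:erm}, binary classes of VC dimension $d$ can thus be learned with $d$ credits, even properly and agnostically. For comparison, the bound in~\cite{LMNP} is $O(d\log n)$ with $\eps=\delta=0$. The recent compression scheme of Cai et al.~\cite{Cai} keeps $O(d^2\log^2d)$ examples, and stable compression can require $\Omega(d^2)$~\cite{HS}.

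One might guess that every learnable classification problem needs only boundedly many credits. Our second theorem refutes this and gives the optimal rate. Below, the \emph{dimension} of a multiclass class is its DS dimension~\cite{DS}, and that of a partial binary class is its VC dimension. These characterize learnability in the two settings~\cite{BCDMY,AHHM}.

\begin{framed}
\begin{theorem}[Multiclass and Partial Classes Need Unboundedly Many Credits]\label{thm:multi}
Let $d\ge1$. The following hold for realizable learning, both for multiclass and for partial binary classes.
\begin{enumerate}
\item For every class of dimension at most $d$, all $\eps,\delta>0$ and $\alpha\in(0,1/4)$, some $(\eps,\delta)$-CCA has expected error at most $\alpha$ and always credits $O(d\log(1/\alpha))$ examples. Its sample size is $O(\log(1/\delta))$ as $\delta\to0$.
\item There is a class of dimension at most $d$ such that, for all $n,\eps,\alpha$ and $\delta\le\alpha/n$, every $(\eps,\delta)$-CCA with expected error at most $\alpha$ from $n$ examples has
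\[
\sup_D\E|R|\ge d\log_2\frac1{3\alpha}.
\]
\end{enumerate}
\end{theorem}
\end{framed}

In particular, on this class, error $n^{-\Omega(1)}$ requires $\Omega(d\log n)$ credits. Multiclass and partial classes were already known to lack bounded compression schemes~\cite{AHHM,Pab24,Pab26a,Pab26b}. Those proofs count the hypotheses that a decoder can produce on a finite domain, and do not apply when the learner may also use an unlimited number of examples privately.

Our last theorem concerns private selection. Livni et al.\ showed that it raises the frequency of a fixed event among the selected examples by a factor of at most about $e^\eps$. They deduced that the $\Omega(1/\alpha)$ lower bound for public data~\cite{ABM} extends to sample DP-compression. We show that the entire scheme can be simulated with public data.

\begin{framed}
\begin{theorem}[Sample DP-Compression $=$ Learning with Public Data]\label{thm:public}
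Let $M$ be an $(\eps,\delta)$ sample DP $(n\to k)$-compression scheme, and let $\eps',\gamma\in(0,1)$. For some $n'$ there is an $(\eps',4n\delta/n')$-semi-DP mechanism with $\lceil e^\eps k/\gamma\rceil$ public and $n'$ private examples whose output, under every data distribution, is within total variation distance $2\gamma+n\delta$ of the output of $M$.
\end{theorem}
\end{framed}

Conversely, a semi-DP mechanism is a sample DP-compression scheme with constant $\kappa$. So, up to a small constant loss in confidence, the two models need the same number of exposed examples on every task, within a factor $O(e^\eps)$.

\section{Technical Background and Proofs}

Let $A$ have $m$ inputs, and write $P(h\mid z)$ for the probability that it outputs $h$ on $z\in\cZ^m$. Draw $z\sim D^m$ and $h\sim A(z)$. For $I\subseteq[m]$, let $P_D(h\mid z_I)$ be the probability of $h$ given only the examples in $I$. For $L\ge1$ define
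\[
r_I=\frac{P_D(h\mid z_I)}{P(h\mid z)},\qquad \nu_L(z,h)=\min\{|I|: r_I\ge1/L\}.
\]
Note that $r_{[m]}=1$ and $\E r_I\le1$. We call a set with $r_I\ge1/L$ an \emph{anchor}: keeping its examples and redrawing the others makes $h$ at most $L$ times less likely. Anchors connect information with credit.

\begin{lemma}\label{lem:anchors}
The limit defining $\dim(A)$ exists, and equals $\inf_{L\ge1}\sup_{D\in\cD}\E\nu_L$. If $A$ has growth exponent at most $s$, then $\sup_D\Pr[\nu_L>\lfloor s\rfloor]\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Put $z=W_U$ and $Y=N^{-m}\sum_{u\in[N]^m}P(h\mid W_u)/P(h\mid z)$, so that $\CMI_N=-\E\log Y$. Given $(U,z,h)$, the other entries of $W$ are independent draws from $D$. At most an $N^{-|I|}$ fraction of the vectors $u$ agree with $U$ exactly on $I$. Hence, with $\nu=\nu_{N^m}$,
\begin{equation}\label{eq:Y}
\E[Y\mid z,h]\le\sum_I N^{-|I|}r_I\le N^{-\nu}\sum_I(1+r_I).
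\end{equation}
The second step uses that $r_I<N^{-m}\le N^{-\nu}$ when $|I|<\nu$. The last sum has expectation at most $2^{m+1}$, so Jensen's inequality gives
\[
\CMI_N\ge\E\nu_{N^m}\log N-(m+1)\log2 .
\]
For the other direction, let $Q(\cdot\mid W)$ be the average of $P_D(\cdot\mid (W_u)_I)$ over uniform $I$ and $u$. Then $Q(h\mid W)\ge2^{-m}N^{-|I|}P_D(h\mid z_I)$ for every $I$. By nonnegativity of relative entropy, and taking $I$ to be a smallest anchor,
\[
\CMI_N\le\E\log\frac{P(h\mid z)}{Q(h\mid W)}\le\E\nu_L\log N+\log L+m\log2 .
\]
Taking suprema over $D$, dividing by $\log N$ and letting $N\to\infty$ proves the first statement.

If $A$ has growth exponent at most $s$, then $Y$ is the fraction of $u$ with $A(W_u)=h$, so $\Pr[Y\le\theta]\le\theta CN^s$. Let $j=\lfloor s\rfloor+1$. By~\eqref{eq:Y} and Markov's inequality, $\Pr[Y>\theta,\ \nu\ge j]\le2^{m+1}N^{-j}/\theta$. For $\theta=N^{-(j+s)/2}$, both bounds tend to $0$ uniformly in $D$.
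\end{proof}

\subsection{Upper Bound: it suffices to credit an anchor}

\begin{lemma}\label{lem:compile}
Fix $A$, $L$, an integer $k\ge0$ and $\eps,\gamma\in(0,1)$. For every $\delta\in(0,1/2)$ there are $n=O(\log(1/\delta))$ and an $(\eps,\delta)$-CCA $M$ that never credits more than $k$ examples, with the following property. For every $D$, the run of $M$ on $D^n$ can be coupled with $(z,h)$ so that, with probability at least $1-4\gamma$,
\[
\nu_L(z,h)\le k\quad\Longrightarrow\quad M\text{ outputs }h\text{ and }|R|\le\nu_L(z,h).
\]
\end{lemma}

\begin{proof}
We first make the output reproducible given an anchor, using the Poisson functional representation of Li and El Gamal~\cite{LE}. Correlated sampling plays a similar role in~\cite{BGH,KKMV}. Let $E=(E_h)_{h\in\cC}$ be independent exponential variables of mean $1$, and define
\[
A_E(z)=\arg\min_h \frac{E_h}{P(h\mid z)},\qquad
p_I(E,z)=\Pr_{z'\sim D^m}\bigl[A_E(z')=A_E(z)\mid z'_I=z_I\bigr].
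\]
For each $z$, the minimizer has law $P(\cdot\mid z)$. The minimum is exponential with mean $1$ and is independent of the minimizer.

\begin{claim}\label{claim:atoms}
There is $p=p(m,L,\gamma)\in(0,1/3)$ such that, for every $D$, with probability at least $1-\gamma$ every anchor $I$ of $(z,A_E(z))$ has $p_I(E,z)\ge3p$.
\end{claim}

The proof is in Appendix~\ref{app}. The mechanism will estimate the numbers $p_I$ from its input and make a soft choice of a small $I$ for which $p_I$ is large. Set
\[
\lambda=\frac{2^m}{\gamma},\quad B=(2\lambda)^m,\quad \eta=\frac{\eps\gamma}{20},\quad \delta_0=\min\Bigl\{\frac\delta2,\eta\Bigr\},\quad \Lambda=\frac2p\log\frac B{\delta_0},
\]
and $n_0=\lceil C\log(1/\delta)\rceil$, with $C$ large in terms of $m,L,\eps,\gamma$. To \emph{abort} means to return a fixed output with no credits. On an input $S$ of any length $n$, the mechanism $M$ does the following.
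\begin{enumerate}
\item If $n<m$, abort. Otherwise continue with probability $\psi(n)=(1-\gamma)\min\{1,e^{\eta(n-2n_0)}\}$, and abort with the remaining probability.
\item Draw $E$ and a uniformly random $m$-tuple $u$ of distinct datapoints of $S$. Let $h=A_E(u)$.
\item For each $I\subseteq[m]$, call a tuple $u'$ of distinct datapoints of $S$ with $u'_I=u_I$ a \emph{completion} of $u_I$. Let $\hat p_I$ be the fraction of completions with $A_E(u')=h$. Draw $I$ with probability proportional to the weight
\[
\lambda^{-|I|}\exp\bigl(-\Lambda\max\{2p-\hat p_I,0\}\bigr).
\]
\item If $|I|\le k$, output $h$ and credit $u_I$. Otherwise abort.
\end{enumerate}

\begin{claim}\label{claim:cca}
$M$ is an $(\eps,\delta)$-CCA.
\end{claim}

The proof is also in Appendix~\ref{app}. The idea is that a likely outcome is produced by a constant fraction of the completions, and one deletion removes few of them.

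Now let $S\sim D^n$ with $n=2n_0$, and let $z$ be the values of $u$. Then $(z,h)$ has the required law. Any datapoint outside $u_I$ occurs in at most an $m/n$ fraction of the completions. Given $E$ and $u$, the mean of $\hat p_I$ is therefore within $m^2/n$ of $p_I(E,z)$, and its variance is at most $m^2/n$ by the Efron--Stein inequality. For large $C$, with probability at least $1-\gamma$, we thus have $|\hat p_I-p_I|\le p$ for all $I$.

On this event and that of Claim~\ref{claim:atoms}, a smallest anchor has weight exactly $\lambda^{-\nu_L}$. All larger sets together have weight at most $2^m\lambda^{-\nu_L-1}=\gamma\lambda^{-\nu_L}$, so one of them is drawn with probability at most $\gamma$. Step~1 aborts with probability $\gamma$. Adding these four probabilities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and Corollary~\ref{cor:growth}]
We may assume $\eps<1$. Choose $A$ that solves the task with $\dim(A)<k$. By Lemma~\ref{lem:anchors}, choose $L$ with $\sup_D\E\nu_L<k$. Apply Lemma~\ref{lem:compile} with the cap on credits set to $m$. The failure probability grows by at most $4\gamma$, and $\E|R|\le\E\nu_L+4\gamma m$. A small enough $\gamma$ gives the first part of the theorem.

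For the corollary, choose $L$ with $\sup_D\Pr[\nu_L>\lfloor s\rfloor]\le\gamma$ and set the cap to $\lfloor s\rfloor$. The failure probability grows by at most $5\gamma$.
\end{proof}

\subsection{Lower Bound: the credited examples form an anchor}

The next argument is in the spirit of max-information bounds for private algorithms~\cite{RRST}. Here we have only the one-sided inequality~\eqref{eq:cca}, and only for a random set of indices.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $M$ be an $(\eps,\delta)$-CCA and $S=(z_1,\dots,z_n)\sim D^n$. Write $o=(h,R)$ for its output and $J\subseteq[n]$ for the credited positions. Let $A$ be the algorithm that returns only $h$. Define
\[
P_i(o)=\Pr[M(S)=o\mid z_1,\dots,z_i],\qquad \tilde P_i(o)=\Pr[M(S_{-i})=o\mid z_1,\dots,z_{i-1}].
\]
Fix $C\ge1$. We exclude three kinds of bad events.

First, fix $z_1,\dots,z_i$, and let $F$ be the set of outputs that do not credit $z_i$ and have $P_i(o)>2e^\eps\tilde P_i(o)$. Averaging~\eqref{eq:cca} over the later examples gives $P_i(F)\le e^\eps\tilde P_i(F)+\delta\le P_i(F)/2+\delta$. So $P_i(F)\le2\delta$.

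Second, given $z_1,\dots,z_{i-1}$ the output has law $P_{i-1}$. Since $\tilde P_i$ is a probability distribution, $\tilde P_i(o)>CP_{i-1}(o)$ has probability at most $1/C$.

Third, $R$ has at most $2^n$ possible values given $S$. So $P_n(o)<P(h\mid S)/(C2^n)$ has probability at most $1/C$.

In total the bad events have probability at most $2n\delta+(n+1)/C$. Outside them, $P_i(o)\le KP_{i-1}(o)$ for all $i\notin J$, where $K=2e^\eps C$. For $i\in J$ the output reveals $z_i$, so $P_i(o)=P_{i-1}(o)/D(z_i)$. Multiplying over $i$,
\[
\frac{P(h\mid S)}{C2^n}\le P_n(o)\le\frac{K^nP_0(o)}{\prod_{i\in J}D(z_i)}=K^n\Pr[M(S)=o\mid z_J]\le K^nP_D(h\mid z_J).
\]
Thus $J$ is an anchor for $L=C(2K)^n$, which does not depend on $D$. Since $\nu_L\le n$ always,
\[
\E\nu_L\le\E|R|+2n^2\delta+n(n+1)/C .
\]
Letting $C\to\infty$ and using Lemma~\ref{lem:anchors}, we get $\Delta\le\dim(A)\le\sup_D\E|R|+2n^2\delta$.
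\end{proof}

\subsection{Tight bounds for multiclass and partial classes}

A partial concept may be undefined at some points. A partial class shatters a set if each binary labeling of the set agrees with a concept defined on all of it. A multiclass class DS-shatters $j$ points if it realizes on them a finite nonempty set of patterns in which each pattern has, for each coordinate, a neighbor differing exactly there.

\begin{proof}[Proof of Theorem~\ref{thm:multi}(1)]
In both settings there is a deterministic learner that uses $w=O(d)$ examples and has expected error at most $1/10$ on every realizable distribution. See~\cite{AHHM} for partial classes and~\cite{DS,Pab26a} for multiclass classes. We boost it in the standard way~\cite{Freund}.

By the minimax theorem, every realizable sample admits a distribution over its $w$-tuples under which this learner errs on each example of the sample with probability at most $1/10$. Hence the plurality vote of some $T=O(\log(1/\alpha))$ such hypotheses has empirical error at most $\alpha/4$. Let $A$ output the first such vote. By Hoeffding's inequality and a union bound over the $m^{wT}$ choices of tuples, for large $m$ its error exceeds $\alpha/2$ with probability at most $\alpha/4$. Its growth exponent is at most $wT$. Apply Corollary~\ref{cor:growth} with $\beta=\alpha/2$.
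\end{proof}

For the lower bound we place a threshold problem at each vertex of a tournament. Every example gives away the thresholds of its vertex's out-neighbors. This keeps the dimension small, yet any few examples leave many thresholds hidden.

\paragraph{The class.}
Let $G$ range over digraphs on finite subsets of $\N$ that are disjoint unions of $d$ tournaments. Write $N[v]$ for $v$ together with its out-neighbors. A \emph{point} is a triple $(G,v,t)$ with $t:N[v]\to\N$, and we call $t(w)$ its \emph{$w$-coordinate}. A \emph{concept} consists of $G$ and integers $a_w<b_w$ for each vertex $w$. It is defined only at the points $(G,v,t)$ over the same $G$ that satisfy
\[
t(v)\notin(a_v,b_v)\qquad\text{and}\qquad t(w)\in(a_w,b_w)\ \text{ for all }w\in N[v]\setminus\{v\}.
\]
There its label is $0$ if $t(v)\le a_v$, and $1$ if $t(v)\ge b_v$. To obtain a total multiclass class, we follow~\cite{Pab24} and give each concept $c$ its own label $\star_c$ wherever it is undefined.

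\begin{lemma}
Both classes have dimension at most $d$.
\end{lemma}

\begin{proof}
A shattered set lies over one $G$, so it suffices to show that two points $(G,v,t)$ and $(G,v',t')$ from the same tournament are not shattered. If $v=v'$ and $t(v)\le t'(v)$, the labeling $(1,0)$ is impossible. If $v\to v'$, every concept defined at both points labels the second one $1[t'(v')>t(v')]$.

Now suppose that $j\ge2$ points are DS-shattered. A pattern containing $\star_c$ is realized only by $c$, so it cannot have a neighbor that retains this entry. All the witnessing patterns are therefore binary. They are closed under flipping a coordinate, so they form the whole cube, and $j\le d$.
\end{proof}

The proof below uses the Ramsey method of Alon, Livni, Malliaris and Moran~\cite{ALMM}. It places no restriction on the hypotheses that the learner may output.

\begin{proof}[Proof of Theorem~\ref{thm:multi}(2)]
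Fix an $(\eps,\delta)$-CCA $M$, a sample size $n$ and $\xi>0$. A large random tournament has the following property with positive probability, by Hoeffding's inequality and a union bound (as in~\cite{Erdos}): for each set $X$ of at most $n$ vertices, at least a $2^{-|X|}-\xi$ fraction of all vertices lie outside $\bigcup_{v\in X}N[v]$. Let $G$ consist of $d$ copies of such a tournament.

\emph{A homogeneous set.}
A \emph{configuration} consists of a labeled sequence $S'$ over $G$ with identifiers in $[n]$, and two further points $x,x'$ over $G$, such that all coordinates are distinct. Its \emph{shape} records the identifiers, vertices and labels, and the relative order of all coordinates. There are finitely many shapes, and a configuration is determined by its shape and its set of coordinates. Applying Ramsey's theorem once for each shape, we obtain an infinite $\Omega\subseteq\N$ such that, among configurations with coordinates in $\Omega$, the shape determines
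\begin{equation}\label{eq:pair}
\Pr_{h\sim M(S')}[h(x)=h(x')=1]
\end{equation}
to within $\xi$.

\emph{The distribution.}
For each vertex $w$, choose a block of $3q$ elements of $\Omega$, with the blocks lying in disjoint intervals. Split each block into a lower, middle and upper third. To draw from $D$, choose a vertex $v$ and a label $y\in\{0,1\}$ uniformly. Choose $t(v)$ uniformly from the lower third of its block if $y=0$, and from the upper third if $y=1$. Choose every other coordinate independently and uniformly from the middle third of its block. This distribution is realizable. Below, $o(1)$ refers to $q\to\infty$ with everything else fixed.

Draw $S\sim D^n$. In the block of $w$, remove the $w$-coordinates of $S$, and cut at them and at the two boundaries between thirds. This gives at most $n+3$ \emph{pieces}. With probability $1-o(1)$, all coordinates of $S$ are distinct and all pieces of all blocks have at least $\sqrt q$ elements. Fix such an $S$ and a vertex $w$. For a piece $\Gamma$, let $f_\Gamma(h)$ be the probability that $h(G,w,t)=1$ when $t(w)$ is uniform in $\Gamma$ and the other coordinates are drawn as in $D$.

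\emph{Predictions change only at credited examples.}
Let $\Gamma,\Gamma'$ be adjacent pieces. Put $S'=S_{-i}$ if they are separated by a coordinate of $z_i$, and $S'=S$ otherwise. We claim that
\begin{equation}\label{eq:flat}
\E_{h\sim M(S')}\bigl(f_\Gamma(h)-f_{\Gamma'}(h)\bigr)^2\le2\xi+o(1).
\end{equation}
Indeed, each of $\E f_\Gamma^2$, $\E f_\Gamma f_{\Gamma'}$ and $\E f_{\Gamma'}^2$ is an average of~\eqref{eq:pair} over two independent points whose $w$-coordinates lie in $\Gamma\cup\Gamma'$. Repeated coordinates have probability $o(1)$. Name the two points so that $x$ has the smaller $w$-coordinate. No coordinate of $S'$ separates elements of $\Gamma\cup\Gamma'$, so the shape depends only on the other coordinates of $x$ and $x'$. These have the same joint law in all three averages. The averages thus agree to within $\xi+o(1)$, which gives~\eqref{eq:flat}.

Let $F_w$ be the event that no credited example has a $w$-coordinate. By~\eqref{eq:flat}, and by~\eqref{eq:cca} when $S'=S_{-i}$,
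\[
\E_{M(S)}\Bigl[1[F_w]\sum_{\Gamma,\Gamma'\text{ adjacent}}|f_\Gamma-f_{\Gamma'}|\Bigr]\le n\delta+(n+2)e^\eps\sqrt{2\xi}+o(1).
\]
On each outer third, the probability that $h$ predicts $1$ is within $n/q$ of a weighted average of the $f_\Gamma$. Hence the error of $h$ conditioned on $v=w$ is at least $\frac12\bigl(1-\sum|f_\Gamma-f_{\Gamma'}|\bigr)-n/q$. Using this bound on $F_w$ and nonnegativity elsewhere, its expectation is at least
\[
\tfrac12\Bigl(\Pr[F_w]-n\delta-(n+2)e^\eps\sqrt{2\xi}\Bigr)-o(1).
\]

\emph{Averaging.}
If $k_j$ credited examples come from the $j$-th tournament, then $F_w$ holds for a fraction at least $\frac1d\sum_j2^{-k_j}-\xi\ge2^{-|R|/d}-\xi$ of the vertices $w$. Let $k$ be the supremum of $\E|R|$ over realizable distributions. Average over $w$ and $S$, use Jensen's inequality, and let first $q\to\infty$ and then $\xi\to0$. We obtain
\[
\alpha\ge\tfrac12\bigl(2^{-k/d}-n\delta\bigr).
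\]
Since $n\delta\le\alpha$, this gives $2^{-k/d}\le3\alpha$.
\end{proof}

\subsection{Simulating private selection with public data}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Assume $k\ge1$, the case $k=0$ following from the subsampling step below. Let $k'=\lceil e^\eps k/\gamma\rceil$. We first use $2n$ private examples, $S=(z_1,\dots,z_n)$ and $z'_1,\dots,z'_n$.

Draw $J\sim\kappa(S)$, and process the distinct positions $i\in J$ in increasing order. Let $f(z)$ be the probability that $\kappa$ outputs $J$ on the current $S$ with its $i$-th entry replaced by $z$. Read fresh public examples, accepting $z$ with probability $\min\{1,f(z)/(e^\eps f(z'_i))\}$, and replace $z_i$ by the first accepted one. If $f(z_i')=0$, or if the public examples run out, use any public example. At the end, $S_J$ is described by a tuple $V\in[k']^k$ of public positions. With probability $\gamma$, replace $V$ by a uniform tuple. Apply $\rho$ to the public examples at $V$ and to $S_{\neg J}$.

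\emph{Accuracy.}
Under the original joint law of $(S,J)$, the law of $z_i$ given $S_{-i}$ and $J$ has density $f/\E_Df$ with respect to $D$. Put
\[
\tilde f=\min\{f,e^\eps f(z'_i)\},\qquad a=\E_D\tilde f/\E_Df .
\]
Consider an ideal process with unlimited public data. At position $i$, with probability $a$ it performs the rejection sampling above. Otherwise it \emph{fails}, and draws $z_i$ with density proportional to $f-\tilde f$. This resamples $z_i$ from its conditional law, so the ideal process preserves the joint law of $(S,J)$.

The probability of a failure at position $i$ is at most the expectation, over independent draws of $S_{-i},z,z'_i$, of $\sum_J\max\{f(z)-e^\eps f(z'_i),0\}$. This is at most $\delta$ because $\kappa$ is private. Given $S_{-i}$, $J$ and $z_i'$, the expected number of public examples read at a position $i\in J$ is at most $e^\eps f(z'_i)/\E_Df$, whose mean over $z'_i$ is $e^\eps$. By Markov's inequality, more than $k'$ examples are read in total with probability at most $\gamma$. So the real and ideal processes can be coupled to agree with probability at least $1-2\gamma-n\delta$.

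\emph{Privacy.}
Fix the public input. The choice of $J$ is $(\eps,\delta)$-DP. Given $J$, each value of $V$ has probability at least $\gamma/k'^k$ on every private input, so $V$ is $(\log(k'^k/\gamma),0)$-DP. Given $J$ and $V$, the output is $(\eps,\delta)$-DP. By composition, the mechanism is $(\eps_1,2\delta)$-DP for a finite $\eps_1$.

Finally, draw the $2n$ private examples without replacement from $n'$ examples, and let $\sigma=2n/n'$. This does not change the output law on i.i.d.\ data. By amplification through subsampling~\cite{BBG}, the parameters become $(\log(1+\sigma(e^{\eps_1}-1)),\,2\sigma\delta)$. A large enough $n'$ proves the theorem.
\end{proof}

\section{Conclusion}

With positive slack, the cost of credit attribution is an information dimension. It stays bounded for binary classification, and grows as $d\log(1/\alpha)$ for the hardest multiclass and partial classes. If the selection must be private, it is essentially the cost of public data.

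These results have two limits. They optimize the number of credits and not the sample size: the transformation in Lemma~\ref{lem:compile} uses a number of examples at least exponential in $m$. Also, that transformation needs $\delta>0$. In particular, we do not settle the sample compression conjecture, or the question of whether $O(d)$ credits suffice for binary classes when $\eps>0$ and $\delta=0$.

\appendix
\section{Supplementary Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{claim:atoms}]
Fix $I$ and put $Q=P_D(\cdot\mid z_I)$. Define the \emph{rank} of an output $h$ in the support of $Q$ as the number of $h'$ with $E_{h'}/Q(h')<E_h/Q(h)$.

Condition on $z$, on $A_E(z)=h$ and on $E_h$. The other variables $E_{h'}$ are then exponentials conditioned to exceed certain values, so each is less than $x$ with probability at most $x$. The expected rank of $h$ is thus at most $\sum_{h'}E_hQ(h')/Q(h)=E_h/Q(h)$. Given only $z$ and $A_E(z)=h$, the mean of $E_h$ is $P(h\mid z)$, so the expected rank is at most $1/r_I$. Hence, for any integer $\ell\ge1$, the probability that $I$ is an anchor and the output has rank at least $\ell$ is at most $L/\ell$.

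Almost surely at most $\ell$ outputs have rank less than $\ell$, and they are determined by $(E,z_I)$. Given $(E,z_I)$, those among them with conditional probability below $3p$ have total probability at most $3\ell p$. A union bound over $I$ bounds the failure probability by $2^m(L/\ell+3\ell p)$. This is at most $\gamma$ for $\ell=\lceil2^{m+1}L/\gamma\rceil$ and $p=\gamma/(3\ell\,2^{m+1})$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:cca}]
Fix $S$ of length $n$ and an index $i$. Suppose first that $n>n_0$, fix $E$, and put $\xi=m/n$. For large $C$ we have $\xi\le\min\{p/2,\eta\}$.

We compare the laws of the \emph{outcome} $o=(I,u_I,h)$ of Steps~2 and~3 on the inputs $S$ and $S_{-i}$. On either input, $\hat p_I$ and the weight of $I$ depend only on $o$. Let $Z(u)$ be the sum of all weights in Step~3. Since $\hat p_{[m]}=1$,
\[
\lambda^{-m}\le Z(u)\le2^m .
\]
If $z_i\notin u_I$, at most a $\xi$ fraction of the completions contain $z_i$. So deleting $z_i$ changes $\hat p_I$ by at most $\xi$, and the weight by a factor between $e^{-\Lambda\xi}$ and $e^{\Lambda\xi}$. The same holds for $Z(u)$ when $z_i\notin u$.

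Call an outcome with $z_i\notin u_I$ \emph{light} if $\hat p_I<p$ on $S$, and \emph{heavy} otherwise. On both inputs, a light outcome has $\hat p_I\le3p/2$ and hence weight at most $e^{-\Lambda p/2}$. Light outcomes therefore have total probability at most $Be^{-\Lambda p/2}=\delta_0$ on both inputs.

The probability of a heavy outcome is its weight times $\sum_u1/Z(u)$, divided by the number of $m$-tuples. The sum is over the completions with output $h$. On $S$, at most a $\xi/p$ fraction of these contain $z_i$, and any two terms are within a factor $B$ of each other. So deleting $z_i$ removes at most a $B\xi/p$ fraction of the sum. It also multiplies the number of $m$-tuples by $1-\xi$. As $\Lambda=O(\log(1/\delta))$, a large enough $C$ makes the two probabilities of every heavy outcome agree within a factor $e^\eta$.

Let $Q_S$ be the sub-probability measure of the outputs of runs of $M$ on $S$ that do not abort. Average over $E$, and note that $1\le\psi(n)/\psi(n-1)\le e^\eta$. For every set $F$ of outputs that do not credit $z_i$, we get
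\begin{equation}\label{eq:sub}
Q_S(F)\le e^{2\eta}Q_{S_{-i}}(F)+\delta_0,\qquad Q_{S_{-i}}(F)\le e^{2\eta}Q_S(F)+\delta_0,\qquad Q_S(z_i\in R)\le\eta .
\end{equation}
The last inequality holds because $z_i\in u$ has probability $\xi$. If instead $n\le n_0$, both measures have total mass at most $e^{-\eta n_0}\le\delta_0$, so~\eqref{eq:sub} holds as well.

By~\eqref{eq:sub}, the abort probabilities on the two inputs differ by at most $(e^{2\eta}-1)+\delta_0+\eta\le5\eta$. Both are at least $\gamma$, so they are within a factor $1+5\eta/\gamma\le e^{\eps/2}$. Hence the first two inequalities of~\eqref{eq:sub} hold for the full output laws, with $e^{\eps/2}$ in place of $e^{2\eta}$. Finally, conditioning $M(S)$ on $z_i\notin R$ multiplies the probability of $F$ by a factor between $1$ and $1/(1-\eta)\le\min\{2,e^{\eps/2}\}$. Since $2\delta_0\le\delta$, the claim follows.
\end{proof}

\end{document}
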